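# Statistical Parity from Privacy Noise in Random Feature Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random feature model can be made differentially private by adding one Gaussian vector to its coefficients. Liao, Needell, Schaeffer and Xue found in experiments that the resulting predictor can have a small statistical parity score, although their algorithm does not aim at parity. We ask whether the privacy noise itself can be responsible. We show that on a given group, one draw of this noise acts like independent noise for every individual, up to an error in Kolmogorov–Smirnov distance that we determine within constant factors. The error is governed by a single coherence parameter of the feature map, and the bound extends to all subgroups in a VC class at once. For Gaussian random features and separated groups, we obtain the order of the parity score, including a floor that no amount of noise removes. For the private min-norm interpolator, we obtain its limit law. The main tool is a Dvoretzky–Kiefer–Wolfowitz inequality for arbitrarily correlated Gaussian variables. It also removes the logarithmic factor from a Berry–Esseen bound of Bobkov, Chistyakov and Götze.

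## 1 Introduction

Models trained on personal data are often required to be both private and fair. These requirements can conflict. Differential privacy (DP) may cost some groups more accuracy than others [1], and pure DP is incompatible with exact fairness of every released classifier, apart from trivial cases [2].

Liao, Needell, Schaeffer and Xue [3] reported an effect in the other direction. They train an over-parametrized random feature model by min-norm interpolation and add Gaussian noise to its coefficients. All feature vectors have the same norm, so every group suffers the same excessive risk. They also measured statistical parity, which compares the distributions of predictions across groups. On the wine quality data, the score is $0.130$ for the labels, $0.312$ for private linear regression, and only $0.028$ for their model. They give no theory for this observation.

In this paper, we ask: **when does a single draw of privacy noise create statistical parity?**

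If each individual received fresh noise, the output distribution of every group would be convolved with the same Gaussian, and the groups would move closer together. Privacy noise is drawn once and shared by everybody. It is a random function, which may raise one group and lower another. Averaging over the draw hides this effect, so we study the model that is actually released.

### 1.1 Contributions

For a unit-norm feature map $\phi$ and a group with distribution $P$, the relevant parameter is
$$\Gamma(P)=\max_{\|\theta\|_2=1}\int|\langle\phi(x),\theta\rangle|\,dP(x).$$

1. We prove that shared noise and fresh noise produce output distributions within $O(\Gamma)$ of each other, with Gaussian tails (Theorem 4). For a class of subgroups of VC dimension $V$, the size-weighted error is $O(\Gamma\sqrt{V+1})$. There are no assumptions on the data or the non-private model. The order $\Gamma$ is attained for every feature map and every group (Theorem 6).
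2. For sufficiently many Gaussian random features, $\Gamma^2$ is controlled by the average kernel value $\kappa$ within a group. For separated groups and dominant noise, the expected parity score is, up to constants, the fresh-noise score plus $\sqrt\kappa$ (Theorem 8).
3. For the algorithm of [3], the training parity score is $O(m_{\min}^{-1/2})$ for all admissible labels, where $m_{\min}$ is the size of the smallest group. After rescaling, it has the Kolmogorov distribution in the limit (Theorem 10).
4. We remove the logarithm from the central limit theorem for typical weighted sums in [4], under a weaker moment condition (Corollary 11).

### 1.2 Related work

**Fairness and privacy.** The excessive risk analysis in [3] builds on Tran, Dinh and Fioretto [5]. Mangold et al. [6] bound the change in fairness caused by output perturbation in classification. Their bound uses margins, grows with the number of parameters, and applies when the private model is close to the non-private one. Our upper bounds hold at every noise level and do not grow with the number of features. Private algorithms that enforce parity by using group labels appear in [7, 8, 9]. Subgroup fairness was introduced in [10]. Replacing the coins of a randomized classifier by a random hash function [11, 12] is a related idea. Here the random function is dictated by the privacy mechanism, and all thresholds must be controlled simultaneously.

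**Typical projections.** Sudakov [13] and Diaconis and Freedman [14] showed that most projections of a well-spread high-dimensional distribution look alike. The closest quantitative work is by Bobkov, Chistyakov and Götze [4, 15]. In dimension $n$, they obtain Kolmogorov–Smirnov error $O(\log n/\sqrt n)$ under second moment and thin-shell conditions, and $O(1/\sqrt n)$ under additional centering and higher moment conditions. Bounded third moments fail in the regime of [3], where $m$ nearly orthogonal feature vectors span a space of dimension $m$. Empirical distributions of correlated Gaussians are also studied in [16], and functional limit theorems under weak correlation are proved in [17]. We know of no earlier uniform bound of the order in Theorem 4. Its proof combines three established tools: the little Grothendieck factorization [18], the Gaussian Brascamp–Lieb inequality [19, 20], and chaining with truncation in the manner of Ossiander [21].

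### 1.3 Paper Organization

Section 2 fixes the setting, and Section 3 contains the results. Section 4 compares them with the scores reported in [3]. Section 5 discusses limitations. The full proof of Theorem 4 is in the Appendix.

## 2 Preliminaries

### 2.1 Notation

The letters $C,c$ denote positive universal constants that may change from line to line. We write $\xi\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_n)$. The standard normal distribution function is $\Phi$, and its density is $\Phi'$. Unless stated otherwise, the data and features are fixed, and $\mathbb P,\mathbb E$ refer to the noise. All sets and functions are measurable.

### 2.2 Differential Privacy

**Definition 1** (Differential privacy [22]). A mechanism $\mathcal M$ is $(\epsilon_p,\delta_p)$-DP if $\mathbb P(\mathcal M(D)\in R)\le e^{\epsilon_p}\mathbb P(\mathcal M(D')\in R)+\delta_p$ for every set $R$ and all datasets $D,D'$ differing in one record.

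The Gaussian mechanism adds isotropic noise calibrated to the sensitivity of the coefficients. We analyze this noise and make no new privacy claim. Only Theorem 10 uses a particular calibration.

### 2.3 Fairness Metrics

Each group $a$ in a finite set $\mathcal A$ is described by a probability measure $P_a$ on $\mathbb R^d$. It may be an empirical or a population distribution. For laws on $\mathbb R$, let $D_{KS}$ be the supremum distance between their distribution functions.

**Definition 2** (Statistical parity score). For a regressor $f$, let $r_a$ be the law of $f(X)$ when $X\sim P_a$. Then
$$\Delta_{SP}(f)=\max_{a,a'\in\mathcal A}D_{KS}(r_a,r_{a'}).$$

### 2.4 Random Feature Model

Let $\phi$ map inputs to unit vectors in $\mathbb R^n$, let $f^\sharp$ be a non-private model, and let $s>0$. We compare
$$\hat f(x)=f^\sharp(x)+s\langle\phi(x),g\rangle\qquad\text{and}\qquad\tilde f(x)=f^\sharp(x)+s\xi.\tag{1}$$
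In the released model $\hat f$, the vector $g$ is drawn once. Its output laws $\hat r_a$ and its parity score are therefore random. In the reference model $\tilde f$, a fresh $\xi$ is drawn for each prediction. Its output laws are $\tilde r_a=\mathbb E\hat r_a$. Both models increase the expected squared loss at every point by $s^2$.

The main example is the random Fourier feature map [23],
$$\phi(x)=N^{-1/2}\big(\cos\langle\omega_k,x\rangle,\ \sin\langle\omega_k,x\rangle\big)_{k\le N},\qquad\omega_k\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2I_d),\tag{2}$$
with $n=2N$ and kernel $k(x,x')=\exp(-\sigma^2\|x-x'\|_2^2/2)$.

The model in [3] is complex-valued. Since parity concerns real predictions, we apply the Gaussian mechanism to both the real and imaginary parts of its coefficients and take the real part of its output. This gives (1) and (2), and the calibration of [3, Algorithm 1] becomes
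$$s^2=\frac{8\ln(1.25/\delta_p)}{\epsilon_p^2(1-2\eta)},\qquad\epsilon_p,\delta_p\in(0,1),\quad\eta\in(0,1/2).\tag{3}$$
In particular, $s\ge1$ under (3).

**Definition 3** (Coherence). The coherence of $P$ under $\phi$ is
$$\Gamma(P)=\max_{\|\theta\|_2=1}\int|\langle\phi,\theta\rangle|\,dP=\sup_{|h|\le1}\Big\|\int h\phi\,dP\Big\|_2.$$

It satisfies
$$\frac{2}{\pi n}\le\Gamma(P)^2\le\Big\|\int\phi\phi^\top dP\Big\|_2.\tag{4}$$
The upper bound is the Cauchy–Schwarz inequality. The lower bound follows from $\sqrt{2/\pi}=\mathbb E\int|\langle\phi,g\rangle|\,dP\le\Gamma(P)\sqrt n$. Small coherence thus requires many features.

## 3 Main Results

We first treat general feature maps. We then specialize to Gaussian random features and to the min-norm interpolator.

### 3.1 Fairness Guarantee

**Theorem 4 (DKW Inequality for Shared Gaussian Noise).** Let $P$ be a probability measure on a space $\mathcal X$, let $\phi:\mathcal X\to\mathbb R^n$ have unit norm, and let $T:\mathcal X\times\mathbb R\to\mathbb R$ be arbitrary. Put $Y_x=T(x,\langle\phi(x),g\rangle)$ and
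$$Z(S,I)=\int_S\big(\mathbf 1\{Y_x\in I\}-\mathbb P(Y_x\in I)\big)\,dP(x).$$
Let $\mathcal S$ be a class of subsets of $\mathcal X$ with VC dimension $V$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
$$\sup_{S\in\mathcal S}\ \sup_{t\in\mathbb R}\big|Z(S,(-\infty,t])\big|\le C\,\Gamma(P)\sqrt{V+\log(2/\delta)}.$$

*Sketch of proof.* We construct a weight $q$ with $\int\phi\phi^\top q^{-1}dP\preceq I_n$ and $\int q\,dP\le6\Gamma(P)^2$. The Brascamp–Lieb inequality then bounds exponential moments of $Z$ as if the population consisted of independent individuals of mass $q(x)$. We chain over thresholds and subgroups, removing each point from the chain at a level determined by $q(x)$. The Appendix gives the complete argument.

Since $T$ is arbitrary, the theorem covers clipped or rounded predictions. It also covers feature maps of unequal norm, such as linear or cosine features: normalize the map and absorb its norm into $T$. For model (1), taking $\mathcal S=\{\mathcal X\}$ and integrating the tail gives
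$$\mathbb E\,D_{KS}(\hat r_a,\tilde r_a)^2\le C\,\Gamma(P_a)^2.\tag{5}$$

**Corollary 5 (Parity of the Released Model).** For every $f^\sharp$ and $s>0$, with probability at least $1-\delta$,
$$\big|\Delta_{SP}(\hat f)-\Delta_{SP}(\tilde f)\big|\le C\max_a\Gamma(P_a)\sqrt{\log(2|\mathcal A|/\delta)}.$$
Moreover, $\Delta_{SP}(\tilde f)\le\Delta_{SP}(f^\sharp)$. If $\int(f^\sharp)^2dP_a\le B$ for all $a$, and $b$ is the largest gap between two group means of $f^\sharp$, then
$$\Big|\Delta_{SP}(\tilde f)-\frac{b}{s\sqrt{2\pi}}\Big|\le\frac{B}{4s^2}.\tag{6}$$

*Proof.* The first claim follows from Theorem 4, a union bound over groups, and the triangle inequality. The second holds because convolution with a common law does not increase $D_{KS}$. For the third, $|\Phi''|\le1/4$ and Taylor's theorem give
$$\Big|\int\Phi(t-f^\sharp/s)\,dP_a-\Phi(t)+\frac{\Phi'(t)}{s}\int f^\sharp dP_a\Big|\le\frac{B}{8s^2}.$$
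Subtract these expansions for two groups and maximize over $t$ and the pair of groups. ∎

Equation (6) describes a trade-off between privacy, fairness and utility. When the coherence is small and the noise is large, an excessive risk of $s^2$ comes with a parity score of about $b/(s\sqrt{2\pi})$.

### 3.2 Lower Bound

No smaller parameter can replace the coherence in a bound valid for all non-private models.

**Theorem 6 (Sharpness).** For every unit-norm $\phi$, every $P_a$ and every $s>0$, there is a function $f^\sharp$ with values in $\{0,s\}$ such that
$$\mathbb E\,D_{KS}(\hat r_a,\tilde r_a)\ge c\,\Gamma(P_a).$$

*Proof.* Since $\mathbb E[\xi\mathbf 1\{\xi\le t\}]=-\Phi'(t)$, we have
$$\mathbb E\big[g\,P_a(\hat f\le0)\big]=-\int\Phi'(f^\sharp/s)\,\phi\,dP_a.\tag{7}$$
Let $\theta$ attain the maximum in Definition 3. Put $f_+=s\mathbf 1\{\langle\phi,\theta\rangle\le0\}$ and $f_-=s-f_+$. Let $v_\pm$ be the corresponding integrals in (7). Then
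$$\langle v_+-v_-,\theta\rangle=(\Phi'(0)-\Phi'(1))\,\Gamma(P_a).$$
Hence one of $v_\pm$ has norm at least $c\Gamma(P_a)$. For that choice of $f^\sharp$, apply Lemma 7 below to $W=P_a(\hat f\le0)$. Its standard deviation is at most $C\Gamma(P_a)$ by (5), so $\mathbb E|W-\mathbb EW|\ge c\Gamma(P_a)$. ∎

**Lemma 7.** Every bounded function $W$ of $g$ satisfies
$$\|\mathbb E[gW]\|_2^2\le\sqrt{3\operatorname{Var}W}\ \,\mathbb E|W-\mathbb EW|.$$

*Proof.* Let $W_0=W-\mathbb EW$ and let $\theta$ be a unit vector. Two applications of Cauchy–Schwarz give
$$\big(\mathbb E[\langle g,\theta\rangle W_0]\big)^2\le\mathbb E|W_0|\cdot\mathbb E\big[\langle g,\theta\rangle^2|W_0|\big]\le\mathbb E|W_0|\,\sqrt{3\,\mathbb EW_0^2}.$$
Maximize over $\theta$. ∎

### 3.3 Gaussian Random Features

Now let $\phi$ be given by (2). The groups are fixed before the features are drawn, but $f^\sharp$ may depend on the features in any way. Define
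$$\kappa_{aa'}=\iint k(x,x')\,dP_a(x)\,dP_{a'}(x'),\qquad\kappa=\max_a\kappa_{aa}.$$

**Theorem 8 (Parity of the Private Random Feature Model).**

(i) With probability at least $1-\delta$ over the features and the noise,
$$\big|\Delta_{SP}(\hat f)-\Delta_{SP}(\tilde f)\big|\le C\sqrt{\Big(\kappa+\frac{\log(2N|\mathcal A|/\delta)}{N}\Big)\log\frac{2|\mathcal A|}{\delta}}.$$

(ii) Suppose there are two groups with $\kappa_{12}\le\kappa/3$, and $N\kappa\ge C_0\log(2N)$ for a sufficiently large universal constant $C_0$. With probability at least $0.9$ over the features, all $s>0$ and all $f^\sharp$ with $|f^\sharp|\le s$ on both groups satisfy
$$c\big(\Delta_{SP}(\tilde f)+\sqrt\kappa\big)\le\mathbb E\,\Delta_{SP}(\hat f)\le\Delta_{SP}(\tilde f)+C\sqrt\kappa.$$

In the setting of (ii), the expected score stays above $c\sqrt\kappa$ however large the noise is. This happens even when $f^\sharp$ is constant and therefore perfectly fair.

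For groups with distributions $\mathcal N(\mu_a,\gamma^2I_d/d)$, a Gaussian integral gives $\kappa=(1+2\sigma^2\gamma^2/d)^{-d/2}$. On a training set of size $m$, we have $\kappa\ge1/m$. The condition on $N$ then holds once $N\ge Cm\log(2m)$, which is the order of over-parametrization used in [3].

The proof needs a bound on the coherence.

**Lemma 9.** For each group $a$, with probability at least $1-\delta$ over the features,
$$\Gamma(P_a)^2\le3\kappa_{aa}+C\log(2N/\delta)/N.$$

*Proof.* We use the following consequence of [24, Lemma 1]. If $e_1,\dots,e_N$ are i.i.d. vectors with $\|e_k\|^2\le1/\lambda$ and $\|\mathbb E\,e_ke_k^*\|\le1$, then
$$\mathbb P\Big(\Big\|\frac1N\sum_ke_ke_k^*\Big\|>3\Big)\le4N^2e^{-cN\lambda}.$$
The bound does not depend on the dimension, so finite-rank projections extend it to separable Hilbert spaces.

Set $\lambda=\log(4N^2/\delta)/(cN)$ and $w(x)=\lambda+\int k(x,x')\,dP_a(x')$. In complex $L^2(P_a)$, let $e_k(x)=e^{i\langle\omega_k,x\rangle}/\sqrt{w(x)}$. Then $\|e_k\|^2\le1/\lambda$. The expected operator has norm at most one, because the AM–GM inequality gives
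$$\iint k(x,x')\frac{|h(x)||h(x')|}{\sqrt{w(x)w(x')}}\,dP_a\,dP_a\le\iint k(x,x')\frac{|h(x)|^2}{w(x)}\,dP_a\,dP_a\le\|h\|^2.$$
Hence, with probability at least $1-\delta$, every real $h$ with $|h|\le1$ satisfies
$$\Big\|\int h\phi\,dP_a\Big\|_2^2=\frac1N\sum_k|\langle e_k,h\sqrt w\rangle|^2\le3\int w\,dP_a=3(\kappa_{aa}+\lambda).\qquad∎$$

*Proof of Theorem 8.* Part (i) follows from Corollary 5, Lemma 9 and a union bound.

For (ii), assume $\kappa_{11}=\kappa$. By Lemma 9, with probability at least $0.95$ both coherences are at most $2\sqrt\kappa$. On this event, (5) gives the upper bound. Also, $u=\int\phi\,dP_1$ has norm at most $2\sqrt\kappa$.

For fixed $x$, the number $\langle\phi(x),u\rangle$ is an average of $N$ i.i.d. terms $\int\cos\langle\omega_k,x-x'\rangle\,dP_1(x')$. Their mean is $r(x)=\int k(x,x')\,dP_1(x')\ge0$. Their second moment is at most $\mathbb E_\omega|\int e^{i\langle\omega,x'\rangle}dP_1|^2=\kappa$. By Markov's inequality, with probability at least $0.95$,
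$$\int|\langle\phi,u\rangle-r|\,d(P_1+P_2)\le40\sqrt{\kappa/N}\le\kappa/10.$$

Work on both events, and put $v=\int\Phi'(f^\sharp/s)\,\phi\,d(P_1-P_2)$. Since $\Phi'(1)\le\Phi'(f^\sharp/s)\le\Phi'(0)$,
$$\langle v,u\rangle\ge\Phi'(1)\kappa-\Phi'(0)\big(\kappa/3+\kappa/10\big)\ge\kappa/20.$$
Thus $\|v\|_2\ge\sqrt\kappa/40$.

Let $W=P_1(\hat f\le0)-P_2(\hat f\le0)$. By (7) and (5), $\mathbb E[gW]=-v$ and $\operatorname{Var}W\le C\kappa$. Lemma 7 yields
$$\mathbb E\,\Delta_{SP}(\hat f)\ge\mathbb E|W|\ge\tfrac12\mathbb E|W-\mathbb EW|\ge c\sqrt\kappa.$$
Finally, Jensen's inequality gives $\mathbb E\,\Delta_{SP}(\hat f)\ge\Delta_{SP}(\tilde f)$. Average the two lower bounds. ∎

### 3.4 Min-norm Interpolation

We turn to the algorithm of [3], evaluated on its training set $(x_j,y_j)_{j\le m}$. Let $\mathbf A_{jk}=e^{i\langle\omega_k,x_j\rangle}$. We assume the two conditions on which its calibration is based:
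$$\|\mathbf y\|_2\le1,\qquad\|N^{-1}\mathbf A\mathbf A^*-I_m\|_2\le2\eta.\tag{8}$$

**Theorem 10 (Parity of the Private Interpolator).** Assume (3) and (8), and let $f^\sharp(x_j)=y_j$ for all $j$.

(i) For any fixed partition into groups of size at least $m_{\min}$, with probability at least $1-\delta$,
$$\Delta_{SP}(\hat f)\le C\sqrt{\log(2|\mathcal A|/\delta)/m_{\min}}.$$

(ii) Fix a class $\mathcal S$ of nonempty subsets of the training set with VC dimension $V$. Let $\hat r_S$ and $\hat r$ be the output laws on $S$ and on the whole training set. With probability at least $1-\delta$,
$$\max_{S\in\mathcal S}\frac{|S|}{m}D_{KS}(\hat r_S,\hat r)\le C\sqrt{(V+\log(2/\delta))/m}.$$

(iii) Consider a sequence of problems with two groups of sizes $m_1,m_2\to\infty$, with $\eta\to0$ and $s\to\infty$ (for example, $\delta_p\to0$). Then
$$\sqrt{m_1m_2/m}\ \Delta_{SP}(\hat f)\longrightarrow\sup_{0\le t\le1}|\mathbb B(t)|$$
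in distribution and with all moments, where $\mathbb B$ is a standard Brownian bridge.

*Proof.* The Gram matrix of the vectors $\phi(x_j)$ is $K=\operatorname{Re}(\mathbf A\mathbf A^*)/N$, so $\|K-I_m\|_2\le2\eta$. For any set $S$ of training points,
$$\sum_{j\in S}\phi(x_j)\phi(x_j)^\top\preceq2I_n,\qquad\sum_{j\in S}\Big|\Phi\Big(\frac{t-y_j}{s}\Big)-\Phi\Big(\frac ts\Big)\Big|\le\sum_{j\in S}|y_j|\le\sqrt{|S|}.\tag{9}$$
By (4), the uniform measure on $S$ has coherence at most $\sqrt{2/|S|}$.

For (i), apply Theorem 4 to each group and use (9) to compare its output law with $\mathcal N(0,s^2)$. For (ii), apply the theorem to the uniform measure on the training set, once for $\mathcal S$ and once for the whole set, and make the same comparison.

For (iii), the vector $(\hat f(x_j)/s)_j$ has law $\mathcal N(\mathbf y/s,K)$. Its total variation distance from $\mathcal N(0,K)$ is at most $\|K^{-1/2}\mathbf y\|_2/s$, which tends to zero. We may therefore replace it by $G=K^{1/2}\zeta$ with $\zeta\sim\mathcal N(0,I_m)$. Define
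$$\alpha_a(t)=m_a^{-1/2}\sum_{j\in a}\big(\mathbf 1\{G_j\le t\}-\Phi(t)\big),$$
and define $\beta_a$ in the same way from $\zeta$. The rescaled score is
$$\sup_t\big|\sqrt{m_2/m}\,\alpha_1(t)-\sqrt{m_1/m}\,\alpha_2(t)\big|.$$
With $\beta_a$ in place of $\alpha_a$, this has the stated limit by Smirnov's two-sample theorem. It remains to show that $\mathbb E\sup_t|\alpha_a-\beta_a|\to0$.

*Fixed thresholds.* Expand $\mathbf 1\{\cdot\le t\}-\Phi(t)$ in orthonormal Hermite polynomials, with coefficients $(c_\ell)_{\ell\ge1}$. Let $e$ be the indicator vector of group $a$, normalized to unit length, and let $\circ$ denote the entrywise product. Then
$$\mathbb E(\alpha_a(t)-\beta_a(t))^2=\sum_{\ell\ge1}c_\ell^2\;e^\top\big(K^{\circ\ell}+I_m-2(K^{1/2})^{\circ\ell}\big)e.$$
Each quadratic form is the variance of a difference. It is at most $2\|K^{\circ\ell}\|_2+2\le6$, because $\|K^{\circ\ell}\|_2\le\|K\|_2$ for a correlation matrix. For fixed $\ell$ it tends to zero, since $K$ and $K^{1/2}$ approach $I_m$ in operator norm and this norm is submultiplicative under $\circ$. By dominated convergence, the sum tends to zero.

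*Oscillation.* Split $\mathbb R$ into $2^j$ intervals of equal Gaussian measure, for $1\le j\le J^*=\lfloor\log_2m_a\rfloor$. By (9), Lemma 13(a) in the Appendix applies with $q=2/m_a$ and $\lambda=\frac12\sqrt{2^jm_a}$. For each such interval $I$, it gives $\mathbb E\exp(\pm2^{j/2}\alpha_a(I)/2)\le e^{1/2}$, where $\alpha_a(I)$ is the increment over $I$. Hence
$$\mathbb E\max_I|\alpha_a(I)|\le Cj2^{-j/2}.$$
Let $t_j$ be the last endpoint at level $j$ not exceeding $t$. Each $(t_{j-1},t_j]$ is empty or an interval at level $j$. The remainder $(t_{J^*},t]$ lies in one interval $I$ at level $J^*$. By monotonicity, it contributes at most $|\alpha_a(I)|+\sqrt{m_a}\,2^{-J^*}$. Thus, for $1\le J\le J^*$,
$$\mathbb E\sup_t|\alpha_a(t)-\alpha_a(t_J)|\le CJ2^{-J/2}+2m_a^{-1/2}.$$
The same bound holds for $\beta_a$.

For fixed $J$, the first step handles the finitely many values of $t_J$. Letting $J\to\infty$ afterwards proves convergence in distribution. Part (i) gives uniform integrability of every power of the rescaled score, so the moments converge too. ∎

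### 3.5 Typical Weighted Sums

Let $X$ be a random vector in $\mathbb R^n$ with $\mathbb E\|X\|_2^2=n$, and let $F_\theta$ be the law of $\langle X,\theta\rangle$. Put
$$M_p=\max_{\|\theta\|_2=1}\big(\mathbb E|\langle X,\theta\rangle|^p\big)^{1/p},\qquad\sigma_2=n^{-1/2}\,\mathbb E\big|\|X\|_2^2-n\big|.$$
For $\theta$ uniform on the unit sphere, it is shown in [4] that $\mathbb E_\theta D_{KS}(F_\theta,\Phi)\le C(M_2^2+\sigma_2)\log n/\sqrt n$. Theorem 4 improves both the rate and the moment condition.

**Corollary 11.** We have $\ \mathbb E_\theta D_{KS}(F_\theta,\Phi)\le C(1+M_1+\sigma_2)/\sqrt n$.

*Proof.* Let $P$ be the law of $X$. Take $\phi(x)=x/\|x\|_2$, defined as any unit vector at $x=0$, and $T(x,z)=z\|x\|_2/\sqrt n$. Splitting according to whether $\|x\|_2^2\ge n/2$ gives $\Gamma(P)\le(\sqrt2M_1+2\sigma_2)/\sqrt n$.

For every $r\ge0$,
$$D_{KS}(\mathcal N(0,r^2),\Phi)\le|r-1|\le|r^2-1|.$$
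For $r\ge1/2$ this follows by differentiating $\Phi(t/r)$ in $r$. For $r<1/2$ the distance is at most $1/2$.

Let $\hat r$ be the law of $\langle X,g\rangle/\sqrt n$ given $g$. Its mean $\mathbb E\hat r$ is a mixture of the laws $\mathcal N(0,\|x\|_2^2/n)$, so it is within $\sigma_2/\sqrt n$ of $\Phi$. Write $g=\sqrt nR\theta$. Scale invariance of $D_{KS}$ gives
$$D_{KS}(F_\theta,\Phi)=D_{KS}(\hat r,\mathcal N(0,R^2))\le D_{KS}(\hat r,\mathbb E\hat r)+\sigma_2/\sqrt n+|R^2-1|.$$
Take expectations, using Theorem 4 and $\mathbb E|R^2-1|\le\sqrt{2/n}$. ∎

The rate is optimal. If $X$ is uniform on the coordinate vectors scaled by $\sqrt n$, then $M_1=1$ and $\sigma_2=0$. In that case $nF_\theta((-\infty,0])$ is binomial with parameters $n$ and $1/2$.

## 4 Numerical Comparison

We ran no new experiments, but Theorem 10 can be compared with the scores in [3, Table 2]. The Kolmogorov distribution has mean $0.869$ and standard deviation $0.260$. The wine quality data have groups of sizes $1599$ and $4898$, so $\sqrt{m_1m_2/m}\approx34.7$.

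| Wine quality | Parity score |
|---|---|
| Private random feature model, reported in [3] | $0.028\pm0.009$ |
| Limit law of Theorem 10(iii) | $0.025\pm0.0075$ |

The second row uses only the group sizes. The agreement is suggestive rather than a test of the theorem, because the stated value $N=4000$ is below the sample size, so (8) does not hold in that experiment.

The medical cost experiments in [3] use $\sigma^2=2\times10^{-5}$, which makes the kernel nearly constant on the data. Then $\kappa$ is close to one and our bounds promise nothing. The reported scores there, $0.117$ and $0.410$, are much larger.

## 5 Discussion

Privacy noise creates statistical parity when the feature map has small coherence on each group. Equal feature norms equalize the excessive risk, but Theorem 8(ii) shows that they do not suffice for parity. The guarantee needs no knowledge of the groups, provided they are not chosen after seeing the noise.

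This parity is paid for with error. Under the normalization $\|\mathbf y\|_2\le1$ of [3], the limiting score in Theorem 10(iii) is that of pure noise. A small score is therefore not evidence that an accurate fair model has been learned. When group labels are available, post-processing [7] remains the appropriate way to preserve accuracy.

Several questions remain. Our lower bound on the parity score in Theorem 8 assumes separated groups. For overlapping groups the fluctuations can cancel, and we have not determined their order. We also do not know whether Theorem 4 extends from the product sets $S\times(-\infty,t]$ to all VC classes in $\mathcal X\times\mathbb R$. Finally, in private gradient descent with clipping, the model depends nonlinearly on the noise, and our argument does not apply.

## Appendix

We prove Theorem 4. Write $\Gamma=\Gamma(P)$, which is positive by (4). The first lemma is a form of the little Grothendieck factorization [18].

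**Lemma 12.** There is a bounded function $q\ge\Gamma^2$ on $\mathcal X$ such that $\int q\,dP\le6\Gamma^2$ and
$$\int\frac{\phi\phi^\top}{q}\,dP\preceq I_n.\tag{10}$$

*Proof.* Maximize $\int(\phi^\top B\phi+\Gamma^2)^{1/2}dP$ over the compact convex set of positive semidefinite matrices with trace at most one. Let $B$ be a maximizer, $w=(\phi^\top B\phi+\Gamma^2)^{1/2}$ and $\Psi=\int w\,dP$.

For a unit vector $\theta$, the derivative in the direction $\theta\theta^\top-B$ is nonpositive. Therefore
$$\int\frac{\langle\phi,\theta\rangle^2}{w}\,dP\le\int\frac{\phi^\top B\phi}{w}\,dP\le\Psi.$$
So $q=\Psi w$ is bounded, satisfies (10), and is at least $\Gamma^2$. Moreover,
$$\int(\phi^\top B\phi)^{1/2}dP=\sqrt{\pi/2}\ \mathbb E\int|\langle\phi,B^{1/2}g\rangle|\,dP\le\sqrt{\pi/2}\ \Gamma\,\mathbb E\|B^{1/2}g\|_2\le\sqrt{\pi/2}\ \Gamma.$$
Hence $\int q\,dP=\Psi^2\le(1+\sqrt{\pi/2})^2\Gamma^2\le6\Gamma^2$. ∎

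The next lemma supplies exponential moments. Inequality (11) in its proof is the Gaussian Brascamp–Lieb inequality. We include the entropy argument of [19] to cover arbitrary $P$.

**Lemma 13.** Let $q$ satisfy (10) and be bounded above and away from zero. Put
$$Q=\int q\,dP,\qquad d\nu=\frac{q\,dP}{Q},\qquad H(I)=\int\mathbb P(Y_x\in I)\,d\nu(x).$$

(a) If $|\lambda|q\le1$ on $S$, then $\log\mathbb Ee^{\lambda Z(S,I)}\le\lambda^2QH(I)$.

(b) For all $\lambda,S,S'$, we have $\log\mathbb Ee^{\lambda(Z(S,I)-Z(S',I))}\le\lambda^2Q\,\nu(S\triangle S')/8$.

*Proof.* For bounded $h$, let $U=\int h(x,\langle\phi(x),g\rangle)\,dP(x)$. We claim that
$$\log\mathbb Ee^U\le\int\frac{1}{q(x)}\log\mathbb Ee^{q(x)h(x,\xi)}\,dP(x).\tag{11}$$
Let $p=e^U/\mathbb Ee^U$, a density with respect to the Gaussian measure. Let $p_x(z)=\mathbb E[p\mid\langle\phi(x),g\rangle=z]$ be its marginal in direction $\phi(x)$. Write $\operatorname{Ent}p=\mathbb E[p\log p]$.

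If $p^\tau$ is the Ornstein–Uhlenbeck evolution of $p$, de Bruijn's identity gives
$$\operatorname{Ent}p=\int_0^\infty\mathbb E\frac{\|\nabla p^\tau\|_2^2}{p^\tau}\,d\tau.$$
The evolution commutes with taking marginals. The conditional Cauchy–Schwarz inequality gives
$$\mathbb E\frac{((p_x^\tau)')^2}{p_x^\tau}\le\mathbb E\frac{\langle\nabla p^\tau,\phi(x)\rangle^2}{p^\tau}.$$
Integrating against $q^{-1}dP\,d\tau$ and using (10), we get $\int q^{-1}\operatorname{Ent}p_x\,dP\le\operatorname{Ent}p$.

For each $x$, the variational formula for entropy gives
$$q(x)\,\mathbb E[p_x(\xi)h(x,\xi)]\le\operatorname{Ent}p_x+\log\mathbb Ee^{q(x)h(x,\xi)}.$$
Integrate this against $q^{-1}dP$. Since $\log\mathbb Ee^U=\mathbb E[pU]-\operatorname{Ent}p$, we obtain (11).

For (a), take $h(x,z)=\lambda\mathbf 1_S(x)\big(\mathbf 1\{T(x,z)\in I\}-\mathbb P(Y_x\in I)\big)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\log\mathbb Ee^{qh}\le\lambda^2q^2\,\mathbb P(Y_x\in I)$.

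For (b), replace $\mathbf 1_S$ by $\mathbf 1_S-\mathbf 1_{S'}$. Hoeffding's lemma gives $\log\mathbb Ee^{qh}\le\lambda^2q^2\mathbf 1_{S\triangle S'}/8$. ∎

*Proof of Theorem 4.* Take $q$ from Lemma 12 and $Q,\nu,H$ from Lemma 13. Then $Q\le6\Gamma^2$ and $P\le6\nu$. Set $L=1+V+\log(1/\delta)$. It suffices to prove the bound $C\sqrt{QL}$.

*Step 1: thresholds.* Write $H(t)=H((-\infty,t])$ and $H^{-1}(v)=\inf\{t:H(t)\ge v\}$, with $\inf\emptyset=+\infty$. For $t\in\mathbb R$ and $j\ge0$, let $i=\lfloor2^jH(t)\rfloor$ and define
$$a_j=H^{-1}(i2^{-j}),\qquad b_j=H^{-1}((i+1)2^{-j}),\qquad a_{-1}=-\infty.$$
Then $a_{j-1}\le a_j\le t<b_j$. Put $D_j=(a_{j-1},a_j]$ and $E_j=(a_j,b_j)$. We have $H(E_j)\le2^{-j}$. Since $D_j\subset E_{j-1}$ for $j\ge1$, we also have $H(D_j)\le2^{1-j}$ for all $j\ge0$. As $t$ varies, the pair $(D_j,E_j)$ takes at most $2^j+1$ values.

*Step 2: subgroups.* By Haussler's theorem [25], $\mathcal S$ contains a net $\mathcal S_j$ of size at most $e(V+1)(2e\,2^j)^V$ such that every $S\in\mathcal S$ has an approximation $S_j\in\mathcal S_j$ with $\nu(S\triangle S_j)\le2^{-j}$.

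*Step 3: truncation.* Let
$$\lambda_j=2^{j/2}\sqrt{L/Q},\qquad\mathcal X_j=\{q\le1/\lambda_j\},\qquad\mathcal Y_j=\mathcal X_j\setminus\mathcal X_{j+1}.$$
The sets $\mathcal X_j$ decrease and are eventually empty. For a point in $\mathcal Y_J$, split $(-\infty,t]$ into $D_0,\dots,D_J$ and $(a_J,t]$. This gives
$$Z(S,(-\infty,t])=Z(S\setminus\mathcal X_0,(-\infty,t])+\sum_jZ(S\cap\mathcal X_j,D_j)+\sum_jZ(S\cap\mathcal Y_j,(a_j,t]).\tag{12}$$

*Step 4: a union bound.* At level $j$, consider the following variables, over all values of $t$:

- $Z(\mathcal Y_j,E_j)$, and $Z(S\cap\mathcal X_j,D_j)$ for $S\in\mathcal S_j$;
- $Z(S\cap\mathcal X_l,D_l)-Z(S'\cap\mathcal X_l,D_l)$ for $0\le l<j$, $S\in\mathcal S_j$ and $S'\in\mathcal S_{j-1}$ with $\nu(S\triangle S')\le3\cdot2^{-j}$.

There are at most $e^{C_1(V+1)(j+1)}$ of them, for a universal constant $C_1$.

By Lemma 13(a), a variable of the first kind exceeds $(2L+w)/\lambda_j$ in absolute value with probability at most $2e^{-w}$. By Lemma 13(b), a variable of the second kind exceeds $(3\cdot2^{-j}Qw/2)^{1/2}$ in absolute value with probability at most $2e^{-w}$.

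Choose $w=(C_1+2)(j+1)L$. The total failure probability is at most $\sum_j2e^{-2(j+1)L}\le\delta$. Outside the failure event, every variable at every level $j$ is bounded in absolute value by
$$\varepsilon_j=C(j+1)2^{-j/2}\sqrt{QL}.$$

*Step 5: summation.* By Markov's inequality, the first term of (12) is at most $P(q>1/\lambda_0)\le\sqrt{QL}$ in absolute value.

For the first sum in (12), fix $l$ and telescope along $S_l,S_{l+1},\dots$. The series converges to the desired value because $P(S\triangle S_j)\le6\cdot2^{-j}$. Hence $|Z(S\cap\mathcal X_l,D_l)|\le\sum_{j\ge l}\varepsilon_j$. Summing over $l$ gives at most $\sum_j(j+1)\varepsilon_j\le C\sqrt{QL}$.

For the second sum, note that $q>1/\lambda_{j+1}$ on $\mathcal Y_j$. Therefore
$$\mu_j:=\int_{\mathcal Y_j}\mathbb P(Y_x\in E_j)\,dP\le\lambda_{j+1}QH(E_j)\le2^{(1-j)/2}\sqrt{QL}.$$
Since $(a_j,t]\subset E_j$, the term $Z(S\cap\mathcal Y_j,(a_j,t])$ is a difference of two nonnegative numbers, bounded respectively by $Z(\mathcal Y_j,E_j)+\mu_j$ and by $\mu_j$. Its absolute value is at most $\varepsilon_j+\mu_j$, and these bounds sum to at most $C\sqrt{QL}$.

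All three estimates hold simultaneously for every $S\in\mathcal S$ and $t\in\mathbb R$. ∎
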